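# Squared rectangles and the liftings of subtour elimination constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conflicting edges inequalities of the symmetric quadratic traveling salesman problem (SQTSP) arise by adding 2-edge variables with nonnegative coefficients to the bound $x_{ij}\le 1$. We ask whether they are the only nontrivial facets obtained in this way. They are not: every dissection of a rectangle into $r$ squares yields such a facet on $n\ge\max\{9,2r+5\}$ nodes. For $n\ge 9$, every nontrivial facet of this kind comes from a rigid system of squares in the plane, and under a nondegeneracy condition the converse holds. As a consequence, the liftings of a single bound define $n^{(3+o(1))n}$ facets, and the largest integer coefficient they need is $2^{\Theta(n)}$. The construction extends to the subtour elimination constraint of every set $I$ with $2\le |I|\le\min\{n/2,n-7\}$. In contrast, liftings that leave one node on each side of the cut unlifted are implied by 0/1 inequalities that can be separated by minimum cuts.

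**Keywords:** quadratic traveling salesman problem, polyhedral combinatorics, lifting, squared rectangles

**MSC:** 90C57, 90C27, 52C20

## 1 Introduction

In the symmetric quadratic traveling salesman problem a tour through a complete graph pays for every triple of consecutive nodes. The problem goes back to Jäger and Molitor [8] and contains the angular-metric traveling salesman problem [1]. Fischer and Helmberg [7] began the study of its polytope, and we use their model.

Let $V$ be a set of $n$ nodes. For $S\subseteq V$, let $S^{\{2\}}$ be the set of edges with both ends in $S$. A *2-edge* $uvw=wvu$ is a path on three nodes with middle node $v$. A tour is encoded by the incidence vectors $x$ of its edges and $y$ of its 2-edges. These satisfy

$$\sum_{v\ne u}x_{uv}=2,\qquad u\in V,\tag{1}$$

$$\sum_{uv\in I^{\{2\}}}x_{uv}\le |I|-1,\qquad I\subset V,\ 2\le|I|\le n-2,\tag{2}$$

$$x_{uv}=\sum_{w}y_{uvw}=\sum_w y_{wuv},\qquad uv\in V^{\{2\}}.\tag{3}$$

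The convex hull of the vectors $(x,y)$ of all tours is $P_{\mathbf{SQTSP}_n}$.

The subtour elimination constraints (2) can be strengthened by adding $y$-variables to the left-hand side. For $I=\{i,j\}$ and a partition $V\setminus\{i,j\}=S_1\,\dot\cup\,S_2$ with $S_1\neq\emptyset$, this gives the facet defining *conflicting edges inequalities* of [7]:

$$x_{ij}+\sum_{k\in S_1}y_{ikj}+\sum_{kl\in S_2^{\{2\}}}y_{kil}\le1,\qquad S_2=\emptyset\text{ or }|S_2|\ge3,\tag{4}$$

$$x_{ij}+\sum_{k\in S_1}y_{ikj}+y_{uiv}+y_{ujv}\le1,\qquad S_2=\{u,v\}.\tag{5}$$

The closest earlier work is that of Fischer and Fischer [6]. They derive (4) and (5) from a lifting procedure for clique tree inequalities and obtain two corresponding classes of facets for larger sets $I$, again with coefficients 0 and 1. Directed versions of the conflicting edges inequalities appear in [5, 6], and cuts based on semidefinite programming in [9]. We are not aware of work that asks whether the list (4), (5) is complete.

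Our aim is to describe all liftings of $x_{ij}\le1$. The exceptional inequality (5) turns out to belong to a large geometric family, of which the following inequalities are typical. Dissect the rectangle $[0,W]\times[0,H]$ into axis-parallel squares $T_1,\dots,T_r$ with sides $\sigma_1,\dots,\sigma_r$. Choose distinct nodes $k_1,l_1,\dots,k_r,l_r$ in $N=V\setminus\{i,j\}$. Place $k_\nu$ at the lower left corner of $T_\nu$, place $l_\nu$ at its upper right corner, and place all other nodes of $N$ at $(W,H)$. If $(p_k,q_k)$ denotes the position of node $k$, the inequality is

$$\begin{aligned}(W+H)\,x_{ij}&+\sum_{kl\in N^{\{2\}}}\big(\min\{p_k,p_l\}\,y_{kil}+\min\{q_k,q_l\}\,y_{kjl}\big)+\sum_{k\in N}(W+H-p_k-q_k)\,y_{ikj}\\&+\sum_{\nu=1}^r\sigma_\nu\,\big(y_{k_\nu il_\nu}+y_{k_\nu jl_\nu}-y_{ik_\nu j}\big)\ \le\ W+H.\end{aligned}\tag{6}$$

It defines a facet for $n\ge\max\{9,2r+5\}$. The reason is the classical fact that the combinatorial structure of a squared rectangle determines its tiles up to scale, see Dehn [4] and Brooks, Smith, Stone and Tutte [3].

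Section 2 reduces the question to a condition on pairs of edges. In Section 3 we prove, for $n\ge9$, that every nontrivial facet obtained by lifting $x_{ij}\le1$ comes from a rigid system of squares, and that rigidity is also sufficient for the systems we call framed. In Section 4 we treat (6) and show that there are $n^{(3+o(1))n}$ such facets, compared with fewer than $2^n$ in (4) and (5). Some of them need exponentially large coefficients. Traveling salesman polytopes are known to have very complicated faces [2], but here the large coefficients already occur among the liftings of a variable bound. Section 5 deals with larger sets $I$.

## 2 Liftings of the bound constraints

Throughout the paper $n\ge9$. The *slack* of an inequality at a tour is its right-hand side minus its left-hand side. A tour with slack zero is *tight*.

**Definition 1** *A* lifting *of the constraint (2) for $I$ is a valid inequality of $P_{\mathbf{SQTSP}_n}$ of the form*

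$$\beta\sum_{uv\in I^{\{2\}}}x_{uv}+\alpha^Ty\le\beta\,(|I|-1),\qquad\beta>0,\ \alpha\ge0.\tag{7}$$

*It is* dominated *by every lifting with the same $\beta$ and coefficients $\alpha'\ge\alpha$. A facet is* trivial *if it is defined by an inequality $y_{uvw}\ge0$.*

A lifting that defines a nontrivial facet is dominated only by itself. Indeed, $\alpha'_{uvw}>\alpha_{uvw}$ would force $y_{uvw}=0$ on the facet.

Until the end of Section 4 let $I=\{i,j\}$ and $N=V\setminus I$. Every 2-edge other than $kil$, $kjl$ and $ikj$ with $k,l\in N$ lies in a tour through the edge $ij$. So every lifting has the form

$$\beta x_{ij}+\sum_{kl\in N^{\{2\}}}(a_{kl}\,y_{kil}+b_{kl}\,y_{kjl})+\sum_{k\in N}c_k\,y_{ikj}\le\beta.\tag{8}$$

We also consider (8) with arbitrary real coefficients. Put $N^*=N\cup\{*\}$, $m_*=\beta$ and $m_k=\beta-c_k$, and identify (8) with the vector $d=(a,b,m)$.

A *pattern* is an ordered pair $(e,f)$ of distinct edges in $N^{\{2\}}$. Its *type* is $k$ if $e\cap f=\{k\}$, and $*$ if $e\cap f=\emptyset$. In a tour avoiding $ij$, the neighbors of $i$ and the neighbors of $j$ form a pattern, and every pattern occurs in this way. The slack of $d$ is zero at all tours through $ij$. At a tour with pattern $(e,f)$ of type $t$ it equals

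$$m_t-a_e-b_f.\tag{9}$$

Thus $d$ is valid if and only if (9) is nonnegative for all patterns.

Let $D(d)$ be the space of all vectors $d'$ whose slack vanishes on every pattern that is tight for $d$. Let $L$ be the two-dimensional space of vectors with constant entries $a\equiv\mu$, $b\equiv\mu'$, $m\equiv\mu+\mu'$.

**Lemma 2** *The slack of $d$ vanishes at all tours if and only if $d\in L$. A valid $d\notin L$ defines a facet of $P_{\mathbf{SQTSP}_n}$ if and only if $D(d)=\mathbb Rd+L$.*

The proof uses the dimension theorem of [7] and is given in the Appendix.

**Remark 3** Among liftings with $\beta=1$ and coefficients 0 and 1, only (4) and (5) define nontrivial facets, up to exchanging $i$ and $j$. To see this, suppose first that $a_e=b_f=1$. Then $e=f$, no other edge has a nonzero coefficient, and the lifting is dominated by (5). Otherwise we may assume $b=0$. Let $S_2$ be the union of the edges with $a_e=1$. Then $c$ vanishes on $S_2$, and the lifting is dominated by the inequality written in (4). That inequality is dominated by (5) if $|S_2|=2$, and it holds with equality at all tours if $S_1=\emptyset$.

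Note also that by (9) a most violated lifting with $\beta=1$ can be found by a linear program with $O(n^2)$ variables and $O(n^4)$ constraints.

## 3 Square systems

Put $E_*=N^{\{2\}}$, and for $k\in N$ let $E_k$ be the set of edges of $E_*$ that contain $k$. We view the two coefficients $(a_e,b_e)$ of an edge as a point in the plane.

**Definition 4** *A* square system *$\mathcal Q$ assigns to every $t\in N^*$ a* marked edge *$e_t\in E_t$ and a square*

$$Q_t=[p_t,p_t+s_t]\times[q_t,q_t+s_t],\qquad s_t\ge0.$$

*The square $Q_t$* offers *its upper right corner to $e_t$ and its lower left corner to all other edges of $E_t$. So an edge $e=kl$ receives three offers, from $Q_k$, $Q_l$ and $Q_*$. The inequality $d(\mathcal Q)=(a,b,m)$ is defined by letting $(a_e,b_e)$ be the coordinatewise minimum of these offers, and by $m_t=p_t+q_t+s_t$.*

Squares may overlap and may be points. The marked edge of a point plays no role. Inequality (4) arises by taking the point $(0,0)$ for $t\in S_1$ and the point $(1,0)$ for all other $t$. Inequality (5) arises from $Q_u=Q_v=Q_*=[0,1]^2$, each with marked edge $uv$, and the point $(0,0)$ for $t\in S_1$.

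**Lemma 5** *The inequality $d(\mathcal Q)$ is valid for every square system $\mathcal Q$. Every lifting of $x_{ij}\le1$ is dominated by a lifting of this form.*

**Proof.** Let $(e,f)$ be a pattern of type $t$. Both edges belong to $E_t$ and at most one of them is $e_t$. Hence $a_e+b_f\le p_t+q_t+s_t=m_t$.

Now let $(a,b,m)$ be a lifting. Since $c\ge0$, we have $m_k\le m_*$ for all $k\in N$. Therefore, for every $t\in N^*$,

$$a_e+b_f\le m_t\qquad\text{for all distinct }e,f\in E_t.$$

Fix $t$, and let $A$ and $B$ be the maxima of $a$ and $b$ on $E_t$. If $A+B\le m_t$, let $Q_t$ be the point $(A,m_t-A)$. Otherwise both maxima are attained only at one common edge, which we take as $e_t$. In this case let $Q_t$ have upper right corner $(A,B)$ and side $s_t=A+B-m_t$. Every $e\in E_t\setminus\{e_t\}$ then satisfies $a_e\le m_t-B=p_t$ and $b_e\le m_t-A=q_t$.

In both cases $p_t+q_t+s_t=m_t$, and the offer of $Q_t$ to each $e\in E_t$ is at least $(a_e,b_e)$. So $d(\mathcal Q)$ dominates the given lifting. $\square$

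To identify the facets we ask how the squares can be moved.

**Definition 6** *The first (second) coordinate of an offer to $e$ is* active *if it equals $a_e$ (resp. $b_e$). A* motion *of $\mathcal Q$ is a real vector $\delta=(p'_t,q'_t,s'_t)_{t\in N^*}$ such that*

*(i) $s'_t=0$ whenever $s_t=0$,*

*(ii) if the offers are recomputed with $\delta$ in place of $\theta=(p,q,s)$, then for every edge $e$ the active first coordinates of $\mathcal Q$ take a common value $a'_e$, and the active second coordinates take a common value $b'_e$.*

*The* trivial *motions are the linear combinations of $\theta$ and the translations $(\mathbf 1,0,0)$ and $(0,\mathbf 1,0)$. The system is* rigid *if all its motions are trivial and its squares are not all equal to a single point.*

For a motion $\delta$ put $J(\delta)=(a',b',m')$, where $m'_t=p'_t+q'_t+s'_t$. The map $J$ is linear. It sends $\theta$ to $d(\mathcal Q)$ and the span of the translations onto $L$.

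**Lemma 7** *Every motion $\delta$ of $\mathcal Q$ satisfies $J(\delta)\in D(d(\mathcal Q))$.*

**Proof.** For small $|\varepsilon|$, the vector $\theta+\varepsilon\delta$ with the same marked edges is a square system whose inequality is $d(\mathcal Q)+\varepsilon J(\delta)$. By Lemma 5 this inequality is valid for both signs of $\varepsilon$. So the slack of $J(\delta)$ vanishes wherever that of $d(\mathcal Q)$ does. $\square$

The next condition makes every side of every square visible in the tight patterns.

**Definition 8** *A square system is* framed *if $Q_*$ is a point $(W,H)$ and*

*(i) all squares lie in $(-\infty,W]\times(-\infty,H]$,*

*(ii) the set $Z=\{k\in N: Q_k=Q_*\}$ has at least four elements,*

*(iii) $(a_{e_k},b_{e_k})$ is the upper right corner of $Q_k$ whenever $s_k>0$.*

We can now state the main result.

**Theorem 9** *Let $n\ge9$.*

*a) Every lifting of $x_{ij}\le1$ that defines a nontrivial facet of $P_{\mathbf{SQTSP}_n}$ equals $d(\mathcal Q)$ for a rigid square system $\mathcal Q$.*

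*b) If $\mathcal Q$ is framed, then $d(\mathcal Q)$ defines a facet of $P_{\mathbf{SQTSP}_n}$ if and only if $\mathcal Q$ is rigid. This facet is nontrivial.*

**Proof.** a) The lifting $d$ is dominated only by itself, so $d=d(\mathcal Q)$ for some $\mathcal Q$ by Lemma 5. Choose $\mathcal Q$ so that the number of active coordinates plus the number of zero sides is maximal. Since $d\notin L$, the squares are not all equal to one point.

Suppose that $\mathcal Q$ has a nontrivial motion $\delta$. Lemmas 2 and 7 give $J(\delta)\in\mathbb Rd+L$. After subtracting a trivial motion we have $\delta\ne0$ and $J(\delta)=0$. Along the line $\theta+\varepsilon\delta$, the active coordinates, the zero sides and the numbers $m_t$ are then constant.

Every $p_t$ and every $q_t$ is a coordinate of some offer. As $\delta\ne0$, some inactive coordinate or some positive side varies with $\varepsilon$. Take $\varepsilon$ of least absolute value for which an inactive coordinate becomes active or a positive side becomes zero. The resulting system still has inequality $d$, which contradicts the choice of $\mathcal Q$.

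b) Let $d=d(\mathcal Q)$. For $k\in N$, every edge from $k$ to $Z\setminus\{k\}$ has coefficients $(p_k,q_k)$, except possibly $e_k$ when $s_k>0$. So there are at least three edges in $E_k$ with these coefficients. The edges inside $Z$ have coefficients $(W,H)$. Together with Definition 8(iii), this shows that $\delta$ can be read off from $J(\delta)$. Hence $J$ is injective, and $d\in L$ holds exactly when all squares equal one point.

We show that $J$ maps the motions onto $D(d)$. The equivalence then follows from Lemma 2. Given $(a',b',m')\in D(d)$, we define $(p'_t,q'_t,s'_t)$ in three cases.

1) $t=k\in N$ and $s_k=0$. Let $e,\bar e\in E_k$ with $a_e=a_{\bar e}=p_k$. There is an edge $f\in E_k\setminus\{e,\bar e\}$ with $b_f=q_k$. The patterns $(e,f)$ and $(\bar e,f)$ are tight, so $a'_e=a'_{\bar e}$. Call this common value $p'_k$, define $q'_k$ symmetrically, and put $s'_k=0$. The same patterns give $m'_k=p'_k+q'_k$.

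2) $t=k\in N$ and $s_k>0$. Put
$$p'_k=m'_k-b'_{e_k},\qquad q'_k=m'_k-a'_{e_k},\qquad s'_k=a'_{e_k}+b'_{e_k}-m'_k.$$
Then $m'_k=p'_k+q'_k+s'_k$ and $(a'_{e_k},b'_{e_k})=(p'_k+s'_k,q'_k+s'_k)$. Let $e\in E_k\setminus\{e_k\}$. If $a_e=p_k$, then $(e,e_k)$ is tight and $a'_e=p'_k$. If $b_e=q_k$, then $(e_k,e)$ is tight and $b'_e=q'_k$.

3) $t=*$. Case 1), applied to the nodes of $Z$, shows that $a'$ and $b'$ are constant on $Z^{\{2\}}$. Call the values $p'_*$ and $q'_*$, and put $s'_*=0$. Two disjoint edges in $Z$ give $m'_*=p'_*+q'_*$. Every edge $e$ is disjoint from some $f\in Z^{\{2\}}$. If $a_e=W$, then $(e,f)$ is tight and $a'_e=p'_*$. Likewise $b_e=H$ implies $b'_e=q'_*$.

Under $\delta=(p',q',s')$, every active coordinate of an offer to an edge $e$ therefore takes the value $a'_e$ resp. $b'_e$. So $\delta$ is a motion with $J(\delta)=(a',b',m')$.

The three cases also exhibit tight patterns of every type, and every edge occurs both as the first and as the second member of a tight pattern. Thus every 2-edge lies in a tight tour, and the facet is nontrivial. $\square$

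**Remark 10** Some assumption like Definition 8 is needed in b). The system given above for (4) is rigid also when $|S_2|=2$, but its face is then properly contained in that of (5). For a system that is not framed, Lemma 2 decides the question by a rank computation.

## 4 Squared rectangles

**Theorem 11** *For every dissection of a rectangle into $r$ squares and every $n\ge\max\{9,2r+5\}$, inequality (6) is a lifting of $x_{ij}\le1$ that defines a nontrivial facet of $P_{\mathbf{SQTSP}_n}$.*

**Proof.** Let $Q_{k_\nu}=T_\nu$ with marked edge $k_\nu l_\nu$. For every other $k\in N$ let $Q_k$ be the point $(p_k,q_k)$, and let $Q_*$ be the point $(W,H)$. The inequality of this system is (6), and its coefficients are nonnegative. One of the nodes $l_\nu$ and at least three further nodes lie at $(W,H)$, so the system is framed. By Theorem 9 it suffices to prove rigidity. We use the area argument familiar from proofs of Dehn's theorem [4].

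Let $X$ and $Y$ be the sets of first and second coordinates of the corners of the tiles, and let $(p',q',s')$ be a motion. If $p_k=p_l$ for distinct $k,l\in N$, then $kl$ is none of the edges $k_\nu l_\nu$. The first coordinates offered to it by $Q_k$ and $Q_l$ are both active, so $p'_k=p'_l$. The same holds for $q$. Hence there are functions $\varphi$ on $X$ and $\psi$ on $Y$ with $p'_k=\varphi(p_k)$ and $q'_k=\psi(q_k)$. The edges inside $Z$ give $(p'_*,q'_*)=(\varphi(W),\psi(H))$. For $k=k_\nu$, the marked edge gives

$$s'_k=\varphi(p_k+\sigma_\nu)-\varphi(p_k)=\psi(q_k+\sigma_\nu)-\psi(q_k).\tag{10}$$

After subtracting a trivial motion we may assume $\varphi(0)=\varphi(W)=\psi(0)=0$.

To a rectangle $[p,\bar p]\times[q,\bar q]$ with corners in $X\times Y$ assign the number $(\varphi(\bar p)-\varphi(p))(\psi(\bar q)-\psi(q))$. This is the sum of the numbers assigned to the grid cells in the rectangle. Summing over the tiles and using (10), we get

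$$\sum_{\nu=1}^r(s'_{k_\nu})^2=(\varphi(W)-\varphi(0))\,(\psi(H)-\psi(0))=0.$$

So $s'=0$. Every positive element of $X$ is the first coordinate of the right side of some tile. By (10) and induction along $X$ we obtain $\varphi=0$, and in the same way $\psi=0$. $\square$

For example, the dissection of the $33\times32$ rectangle into nine unequal squares (see [3]) gives a facet with right-hand side 65 for all $n\ge23$. Dissections into unit squares show that every rational number in $(0,1)$ occurs as a ratio $a_e/\beta$ in a facet defining lifting once $n$ is large enough.

We next determine how large the coefficients can be. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

**Corollary 12** *Let $n\ge9$. Every nontrivial facet defined by a lifting of $x_{ij}\le1$ is defined by one with integer coefficients less than $8^n$. For one of these facets, every defining inequality with integer coefficients has a coefficient of absolute value at least $F_{r+1}/(4n)$, where $r=\lfloor(n-5)/2\rfloor$.*

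**Proof.** Subtract an element of $L$ from the lifting so that $\min a=\min b=0$. By validity all coefficients still lie in $[0,\beta]$, and $\beta>0$ because $d\notin L$. So the result is again a lifting, and it equals $d(\mathcal Q)$ for a rigid $\mathcal Q$.

To the equations defining the motions, add two equations saying that an active first coordinate of value 0 and an active second coordinate of value 0 remain 0. The solution space is then $\mathbb R\theta$. There are $3(n-1)$ unknowns, and each equation has at most four nonzero coefficients, all $\pm1$. By Cramer's rule and Hadamard's inequality, a positive multiple of $\theta$ is integral with entries of absolute value at most $2^{3n-4}$. For this multiple $\beta\le3\cdot2^{3n-4}<8^n$.

For the lower bound, dissect the rectangle with $W=F_{r+1}$ and $H=F_r$ into squares with sides $F_1,\dots,F_r$. On patterns $(e,f)$ of type $*$ with $f\subseteq Z$, the slack of (6) takes all values $W-p$, $p\in X$. These include $0$, $W$ and two numbers that differ by one. Any inequality defining the same facet has $\lambda$ times this slack for some $\lambda>0$. If its coefficients are integers, then $\lambda$ is an integer. Its left-hand side then differs by at least $W$ between two tours, whose incidence vectors differ in at most $4n$ entries. $\square$

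**Corollary 13** *For fixed $i$ and $j$, the liftings of $x_{ij}\le1$ define $n^{(3+o(1))n}$ different facets of $P_{\mathbf{SQTSP}_n}$.*

**Proof.** There are only polynomially many trivial facets, so for the upper bound it suffices to consider rigid systems. The marked edges can be chosen in at most $n^n$ ways. The zero sides and the active coordinates at the marked edges can be chosen in $2^{O(n)}$ ways. The unmarked edges impose only equations of the forms $p'_t=p'_{\bar t}$ and $q'_t=q'_{\bar t}$. Their effect is described by two partitions of $N^*$, which leaves at most $n^{2n}$ possibilities.

These data determine the space of motions. For a rigid system they therefore determine $\theta$ up to translation and a nonzero factor. Translations and positive factors do not change the facet, so there are at most $2^{O(n)}n^{3n}$ facets.

For the lower bound let $n$ be large and $M=\lfloor n/\ln n\rfloor$. Dissect $[0,M]^2$ into $[1,M]^2$ and $2M-1$ unit squares. The proof of Theorem 11 gives a rigid framed system on $5M$ nodes of $N$, with $|Z|\ge M$. For each of the other $n-2-5M$ nodes $k$ choose

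$$(p_k,q_k)\in\{0,\dots,M-1\}^2\quad\text{and a marked edge from $k$ to $Z$,}$$

and put $s_k=M-\max\{p_k,q_k\}$. The enlarged system is framed, and its inequality is a lifting.

It is also rigid. Among the first $5M$ nodes there are nodes outside $Z$ that share the coordinate $p_k$ resp. $q_k$, and the edges to them determine $p'_k$ and $q'_k$. The upper right corner of $Q_k$ has a coordinate equal to $M$, so the marked edge determines $s'_k$.

The choices made for $k$ can be read off from the coefficients of the edges between $k$ and $Z$. All these inequalities have $\min a=\min b=0$ and $\beta=2M$, so no two of them agree up to $L$ and a positive factor. By Theorem 9 we obtain at least $M^{3(n-2-5M)}=n^{(3-o(1))n}$ facets. $\square$

## 5 The case of larger node sets

We now consider (2) for an arbitrary set $I$ and again write $N=V\setminus I$. The facets found so far carry over.

**Theorem 14** *Let $I=\{i,j\}\,\dot\cup\,U$ and $|N|\ge\max\{7,|I|\}$. Let (8) be a lifting with $\min a=\min b=0$ that defines a nontrivial facet of the SQTSP polytope on the node set $\{i,j\}\cup N$. Then*

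$$\beta\sum_{uv\in I^{\{2\}}}x_{uv}+\sum_{kl\in N^{\{2\}}}\Big(a_{kl}\,y_{kil}+b_{kl}\,y_{kjl}+\beta\sum_{u\in U}y_{kul}\Big)+\sum_{k\in N}c_k\,y_{ikj}\le\beta\,(|I|-1)\tag{11}$$

*defines a facet of $P_{\mathbf{SQTSP}_n}$.*

The proof is in the Appendix. The theorem applies to (6) whenever in addition $|N|\ge2r+3$. Inserting the nodes of $U$ into distinct edges of $N^{\{2\}}$ turns a tour on $\{i,j\}\cup N$ into a tour on $V$ with the same slack. By the argument of Corollary 12, every constraint (2) with $|I|\le\min\{n/2,n-7\}$ therefore has facet defining liftings that need coefficients of size $2^{\Omega(n)}$.

The situation is different if some nodes are spared. Call a node $v$ *unlifted* in (7) if $\alpha$ vanishes on all 2-edges with middle node $v$. The facets (15) of [6], for example, have an unlifted node in $I$ and one in $N$.

For $R\subseteq V^{\{2\}}$, let $\partial R$ be the set of 2-edges with exactly one of their two edges in $R$. Suppose there are distinct nodes $\bar u,\bar k$ such that $R$ contains no edge at $\bar k$ and all edges at $\bar u$ except $\bar u\bar k$. Then every tour has edges inside and outside $R$, so

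$$\sum_{uvw\in\partial R}y_{uvw}\ge2\tag{12}$$

is valid. For fixed $\bar u,\bar k$ and $y\ge0$, minimizing the left-hand side is a minimum cut problem in the line graph of the complete graph on $V$. Hence the inequalities (12) can be separated in polynomial time.

**Theorem 15** *Every lifting (7) with unlifted nodes $\bar u\in I$ and $\bar k\in N$ is implied by (1), (3), $y\ge0$ and the inequalities (12). If it defines a nontrivial facet, then this facet is also defined by a lifting with $\beta=1$ and coefficients 0 and 1.*

**Proof.** Scale to $\beta=1$. In this proof $u,v$ denote nodes of $I$, and $k,l$ denote nodes of $N$. Only 2-edges $kul$ and $ulv$ can have positive coefficients, because all others lie in a tour that visits $I$ consecutively. The tour that starts with $k\,u\,l\,v$, then visits the rest of $I$ and then the rest of $N$, shows that

$$\alpha_{kul}+\alpha_{ulv}\le1.\tag{13}$$

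We apply the usual threshold rounding for cuts. Put $\zeta_{ul}=\max_k\alpha_{kul}$ for $l\ne\bar k$, and $\zeta_{u\bar k}=1$. For $\tau\in(0,1)$ the set $R_\tau=I^{\{2\}}\cup\{ul:\zeta_{ul}<\tau\}$ is admissible in (12). Expand each $x_{ul}$ by (3), using the 2-edges with middle node $u$ if $ul\notin R_\tau$ and those with middle node $l$ otherwise. This gives

$$\sum_{u\in I,\,l\in N}x_{ul}=y(\partial R_\tau)+2\sum_{kul:\ uk,ul\notin R_\tau}y_{kul}+2\sum_{ulv:\ ul,vl\in R_\tau}y_{ulv},$$

where $y(\partial R_\tau)$ is the left-hand side of (12). By (1), inequality (12) for $R_\tau$ is therefore equivalent to the lifting

$$\sum_{uv\in I^{\{2\}}}x_{uv}+\sum_{kul:\ uk,ul\notin R_\tau}y_{kul}+\sum_{ulv:\ ul,vl\in R_\tau}y_{ulv}\le|I|-1.\tag{14}$$

Average (14) over $\tau$. The coefficient of $y_{kul}$ becomes $\min\{\zeta_{uk},\zeta_{ul}\}\ge\alpha_{kul}$. The coefficient of $y_{ulv}$ becomes $1-\max\{\zeta_{ul},\zeta_{vl}\}$. This is at least $\alpha_{ulv}$, by (13) if $l\ne\bar k$ and because $\bar k$ is unlifted otherwise. So the average dominates (7).

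If (7) defines a nontrivial facet, it equals this average. Then one of the inequalities (14) defines the same facet. $\square$

## Appendix

By (3), every linear function of $(x,y)$ agrees on tours with a function $g^Ty$. We write $g(K)$ for its value at a tour $K$. A valid inequality whose slack is not identically zero defines a facet if and only if every $g$ that is constant on the tight tours equals, on all tours, a constant plus a multiple of the slack.

Two kinds of *shifts* change $g(K)$ only by a constant:

- A shift at a node $v$ adds a number to all $g_{uvw}$ with middle node $v$.
- A shift at an edge $uv$ adds a number to all $g_{wuv}$ and subtracts it from all $g_{uvw}$.

Fischer and Helmberg [7, Theorem 2.3] proved that $\dim P_{\mathbf{SQTSP}_n}=3\binom n3+\binom n2-n^2$ for $n\ge7$. Thus the $n^2$ linearly independent equations (1) and (3) describe the affine hull. After eliminating $x$, this says:

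(A) *On a set of at least seven nodes, a function $g$ that is constant on all tours can be turned into zero by shifts.*

Shifts on a subset of $V$ extend to $V$ by the same rules.

**Lemma 16** *Let $V=I\,\dot\cup\,N$ with $|I|\ge2$ and $|N|\ge7$. If $g$ is constant on the tours that visit $I$ consecutively, then after suitable shifts $g$ vanishes on every 2-edge that contains an edge of $N^{\{2\}}$.*

**Proof.** Two tours on $N$ that share a path $l'lkk'$ have the same value, since replacing $lk$ by a fixed path through $I$ changes both values by the same amount. Exchanging two neighboring nodes of a tour on $N$ preserves such a path, and these exchanges connect all tours on $N$. By (A) we may assume that $g$ vanishes on all 2-edges inside $N$.

Fix $u\in I$ and $k\in N$. Compare tours $u\,k\,k'\dots l'\,l\dots$ that visit $N$ consecutively from $k$ to $l$ and agree in $l'$, $l$ and the order of $I$. They show that $g_{k'ku}$ does not depend on $k'\in N\setminus\{k\}$. A shift at $ku$ makes this value zero. $\square$

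**Proof (of Lemma 2).** Vectors in $L$ have slack zero by (9). Conversely, suppose that the slack of $d$ vanishes on all patterns. Two edges of $N^{\{2\}}$ with a common node are both disjoint from a third one. So $a$ and $b$ are constant, and $d\in L$.

Suppose that $d$ defines a facet and $d'\in D(d)$. The slack of $d'$ vanishes on the facet, so it is a multiple of the slack of $d$. Hence $d'\in\mathbb Rd+L$.

Now suppose that $D(d)=\mathbb Rd+L$, and let $g$ take the value $\gamma$ on all tight tours. These include all tours through $ij$, so we may normalize $g$ as in Lemma 16. Define $d'$ by

$$a'_{kl}=g_{kil},\qquad b'_{kl}=g_{kjl},\qquad m'_*=\gamma,\qquad m'_k=\gamma-g_{ikj}.$$

At every tour $K$ the slack of $d'$ equals $\gamma-g(K)$. Thus $d'\in D(d)$, and $\gamma-g(K)$ is a multiple of the slack of $d$. $\square$

**Proof (of Theorem 14).** A *segment* of a tour is a maximal subpath inside $I$. Let $\rho$ be the number of segments that do not consist of a single node of $U$. Let $\Lambda$ be the sum of the terms of (11) with coefficients $a$, $b$ and $c$. The slack of (11) is $\beta(\rho-1)-\Lambda$.

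If $i$ and $j$ lie in one segment, then $\rho\ge1$ and $\Lambda=0$. Otherwise $\rho\ge2$. In that case $\Lambda\le\beta$ by (8), because skipping the nodes of $U$ preserves all 2-edges counted in $\Lambda$. So (11) is valid. Inserting a node of $U$ into an edge of $N^{\{2\}}$ does not change the slack. In particular, not all tours are tight.

We use induction on $|U|$. The case $U=\emptyset$ is the hypothesis. Let $u\in U$, $I^-=I\setminus\{u\}$ and $V^-=V\setminus\{u\}$, and let $g$ be constant on the tight tours. Below, $k$ and $l$ denote nodes of $N$.

**(Step 1)** *Inserting $u$ into an edge of $N^{\{2\}}$ of a tour on $V^-$ always changes the value of $g$ by the same amount.*

This statement is invariant under shifts, so we normalize $g$ as in Lemma 16. Inserting $u$ into the middle edge of a path $vklw$ then adds $g_{vku}+g_{kul}+g_{ulw}$.

Consider tours on $V^-$ that visit $I^-$ consecutively. They are tight before and after the insertion. Their value depends only on the path through $I^-$ and its two neighbors in $N$. Choosing these neighbors outside two given edges of $N^{\{2\}}$ shows that $g_{kul}$ does not depend on $kl$. Inserting $u$ next to one of the neighbors then shows that $g_{vku}=0$ for all $v\in I^-$. For $v\in N$ this holds by the normalization, and the claim follows.

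**(Step 2)** *Reduction to the 2-edges that contain $u$.*

Since $|N|>|I^-|$, every tour on $V^-$ has an edge in $N^{\{2\}}$. By Step 1, $g$ is constant on the tight tours on $V^-$. By induction, we can subtract a multiple of the left-hand side of (11), with $x$ eliminated by (3), so that $g$ becomes constant on all tours on $V^-$. By (A) we may then assume that $g$ vanishes on all 2-edges avoiding $u$. After a shift at $u$, it also vanishes on all tight tours on $V$. It remains to turn $g$ into zero by shifts.

A tour containing the path $v'vuww'$ now has value $g_{v'vu}+g_{vuw}+g_{uww'}$. By Step 1, applied to the present $g$, this value is zero whenever $v,w\in N$. So $g_{v'ku}$ does not depend on $v'$. Shifts at the edges $ku$ give $g_{v'ku}=0$ for all $v'$, and then $g_{kul}=0$.

The tours that visit $I$ consecutively with $u$ last give $g_{v'vu}+g_{vul}=0$ for all distinct $v',v\in I^-$ and all $l$. Shifts at the edges $vu$ make both terms zero. Only the values $g_{kvu}$ and $g_{vuw}$ with $v,w\in I^-$ are left.

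**(Step 3)** *The remaining values vanish.*

Choose an edge $f$ with $b_f=0$. Since the facet defined by (8) is nontrivial, there is a tight pattern $(e,f)$. Write $f=kl$ with $l\notin e$. In a tour with this pattern, insert $u$ into the edge $jl$ and the other nodes of $U$ into distinct edges of $N^{\{2\}}$. The resulting tour has $\rho=2$ and $\Lambda=\beta$, so it is tight. Hence $g_{kju}=0$ for this $k$. Symmetrically, $g_{kiu}=0$ for some $k$.

Tours that contain $k\,i\,u\,j\,l$ and in which all other nodes of $U$ form segments of their own are tight as well. Therefore

$$g_{kiu}+g_{iuj}+g_{ujl}=0\qquad\text{for all }k\ne l.$$

The first term is thus independent of $k$ and the last term is independent of $l$. By the previous paragraph all three terms vanish. This completes the proof if $I^-=\{i,j\}$.

If $|I^-|\ge3$, the tours that visit $I$ consecutively with $u$ in second place give $g_{kvu}+g_{vuw}=0$ for all distinct $v,w\in I^-$. Taking $v=i$ yields $g_{iuw}=0$ for all $w$. Taking $w=i$ then yields $g_{kvu}=0$ for all $v$, and finally $g_{vuw}=0$ for all $v,w$. So $g=0$, and (11) defines a facet. $\square$
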